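# Robust Optimization for Non-Convex Objectives without Loss Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lucier, Singer and Syrgkanis showed that $T$ calls to an $\alpha$-approximate Bayesian oracle yield a distribution over solutions whose worst expected loss, among $m$ objectives, is at most $\alpha\tau+\sqrt{2\log(m)/T}$, where $\tau$ is the minimax optimum. Their reduction and its cutting-plane successors evaluate every loss on every returned solution. We show that no loss value needs to be observed. It is enough to ask for approximate rankings of the objectives, from worst to best, on mixtures of returned solutions. Any value-based update rule can be run on such rankings with $O(\min\{m,\log(m)/\epsilon\})$ extra oracle calls and $O(\epsilon)$ extra error. Thus the additive, multiplicative and cutting-plane rates all survive. If a ranking reveals only the $k$ worst objectives, then at constant accuracy $m/k$ calls are necessary and sufficient, up to logarithmic factors.

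## 1 Introduction

It is often easier to tell where a solution does worst than to measure how badly it does. Suppose a classifier must serve several populations, and a training service will fit one to any weighting of them. An auditor can tell us which populations a candidate serves worst, but cannot or will not release scores. We would like to choose the weightings so that every population ends up well served.

When scores are available, the reduction of Chen, Lucier, Singer and Syrgkanis [4] solves this problem for arbitrary non-convex objectives. It weights each objective exponentially in its cumulative loss. Rankings do not determine these weights: if one of two objectives has been worse on every solution so far, they do not reveal whether the gap is tiny or large. Can one get the same guarantee, from as few oracle calls, without the numbers? We show that one can.

**Main Results.** Theorem 1 runs any value-based update rule using only rankings of the objectives on mixtures of returned solutions. The rankings may err adversarially on losses that are within $\mathrm{poly}(\epsilon/\log m)$ of each other, and no non-degeneracy is assumed. Corollary 5 derives the following bounds on the worst-case loss.

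| Oracle calls | Worst-case loss | Known with loss values |
|---|---|---|
| $T\ge C\log m$ | $\alpha\tau+\sqrt{2\log(m)/T}$ | [4, Theorem 1] |
| $O(T)$ | $\alpha(1+\eta)\tau+O(\log(m)/(\eta T))$ | [4, Theorem 1] |
| $O(m\log(1/\epsilon))$ | $\alpha\tau+\epsilon$ | cutting-plane methods |

The improvement lies in the hypothesis. The rate $\sqrt{\log(m)/T}$ cannot be improved for large $m$, even with values [14]. We also determine how much further the feedback can be weakened. With only the $k$ worst objectives revealed, constant accuracy takes $\widetilde\Theta(m/k)$ calls (Theorems 7 and 9). Rankings of pure solutions alone are insufficient.

**Technical overview.** A short elimination stage either finds a good pure solution or finds two *landmark* objectives, each clearly worse than the other somewhere. Their difference serves as a unit of length. Every other objective sleeps for as long as the landmarks bound it. Once it overtakes both, we can triangulate its loss from them on all future solutions. The update rule runs on virtual coordinates, which copy a landmark until a waking objective takes them over.

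**Applications.** The applications of [4] to statistical learning and submodular maximization carry over. Our results are theoretical, and we report no experiments.

**Related work.** Value-based reductions use multiplicative weights [4, 8] or the ellipsoid method [12, 13]. Liu et al. [16] study online learning from rankings. They prove nearly linear regret lower bounds when the learner passively receives almost deterministic rankings of current or average utilities, and their positive results estimate values by inverting Plackett–Luce noise. Our rankings follow no noise model, and we choose the mixtures to be ranked.

Bei, Chen and Zhang [2] solve non-degenerate linear programs given only the index of a most violated constraint. Goldberg and Marmolejo-Cossío [10] compute equilibria from best-response queries when one player has a constant number of strategies. Both need an explicit list of variables or strategies, whereas our solutions come from an approximate oracle over an arbitrary space.

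Several ingredients are borrowed. Searching among matrices consistent with the feedback is an idea from [2], and bisection over lotteries is the classical standard gamble. Sleeping experts come from [9]. Appendix B uses random reweighting of the history, as in [7, 15], and Clarkson's weight doubling [5].

## 2 Robust Optimization with Bayesian and Ranking Oracles

Let $L_1,\dots,L_m:\mathcal X\to[0,1]$ be loss functions, with $m\ge2$, and let $\tau=\min_x\max_iL_i(x)$. A *mixture* $R$ is a distribution over solutions returned so far. We write $L_i(R)=\mathbb E_{x\sim R}L_i(x)$ and $L_{ij}=L_i-L_j$. Logarithms are natural.

**Definition 1 (Bayesian Oracle [4]).** On a distribution $w$ over $[m]$, an $\alpha$-approximate Bayesian oracle returns $M(w)\in\mathcal X$ with $\sum_iw_iL_i(M(w))\le\alpha\min_x\sum_iw_iL_i(x)$.

We use only the consequence that every answer satisfies
$$\sum_iw_iL_i(M(w))\le\theta,\tag{1}$$
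with $\theta=\alpha\tau$. Our upper bounds hold for any such $\theta$, and the algorithms need not know it.

**Definition 2 (Ranking Oracle).** On a mixture $R$, a $\delta$-ranking oracle returns a linear order of $[m]$ such that $L_{ij}(R)\ge-\delta$ whenever $i$ is ahead of $j$.

Loss values supply such an oracle. So do pairwise comparisons with tolerance $\delta/2$, by quicksort [1].

**Definition 3 (Update Rule).** A $(T,\eta,\beta)$-rule on $n$ coordinates, with $0\le\eta\le1$ and $\beta\ge0$, chooses in each round $t\le T$ a distribution $p_t$ on $[n]$ and then sees an arbitrary $v_t\in[0,1]^n$. It finally outputs a distribution $\lambda$ on $[T]$ such that
$$\max_j\sum_t\lambda_tv_t(j)\le(1+\eta)\sum_t\lambda_t\langle p_t,v_t\rangle+\beta.$$

A value-based reduction runs such a rule with $v_t=(L_i(M(p_t)))_i$ and obtains worst-case loss at most $(1+\eta)\theta+\beta$.

### 2.1 Improper Robust Optimization with Rankings

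Fix $\epsilon\in(0,1/2]$ and set
$$K=\min\Big\{m,\,1+\frac{\log m}{\epsilon}\Big\},\qquad\gamma=\frac\epsilon K,\qquad\mu=\frac{\epsilon\gamma}4,\qquad\delta=\frac{\epsilon\mu^4}{400}.$$
The first stage of the algorithm selects mixtures $X,Y$ and landmarks $a,b\in[m]$. The second stage uses four notions.

*Tables.* A table $G$ assigns a value in $[0,1]$ to each objective and returned solution, and extends linearly to mixtures. It is *consistent* if it satisfies Definition 2 for all rankings received. In particular, $L$ is consistent. Define
$$\operatorname{gap}(G)=\min_i\big[G_{ai}(X)+G_{bi}(Y)\big].$$
A consistent table with gap at least $\gamma$ is *admissible*. Finding one is a linear program.

*Ties.* Suppose the rankings of $R$ and $R'$ order $i,j$ oppositely. Bisection with $O(\log(1/\delta))$ queries finds two oppositely ordered points of the segment $[R,R']$ at parameter distance at most $\delta$. Either point $Q$ satisfies $|G_{ij}(Q)|\le3\delta$ for every consistent $G$. We call it an $(i,j)$-*tie*.

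*Tests.* To test a mixture $W$, rank $W$, $(1-\epsilon)W+\epsilon X$ and $(1-\epsilon)W+\epsilon Y$. If $h$ is ahead of both $a$ and $b$ in all three rankings, then $W$ is a *witness* for $h$. Otherwise
$$L_h(W)\le\max\{L_a(W),L_b(W)\}+2\epsilon+\delta.\tag{2}$$

*Probes.* To probe a solution $Z$ for an objective $h$ with witness $W$, consider every two of $X,Y,W,Z$ and every two of $a,b,h$. Find a tie whenever the orders are opposite. For $h\in\{a,b\}$, use only $X,Y,Z$ and the pair $a,b$.

---

**Algorithm 1: Improper Robust Optimization from Rankings**

**Input:** the two oracles, $\epsilon$, and a $(T,\eta,\beta)$-rule on $4m$ coordinates, called *slots*.

*Stage 1: landmarks.*

1. Set $A=[m]$. While $A\neq\emptyset$, call $M$ on the uniform distribution over $A$, rank the answer, and remove the $\lceil\epsilon|A|\rceil$ members of $A$ ranked last.
2. Let $c$ be ranked first on the uniform mixture of these answers. Let $Y$ be the answer at which $c$ was removed, and $X$ the uniform mixture of the other answers.
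3. Let $a$ be ranked first on $X$, and $b$ first on $Y$. If no table is admissible, **output** $Y$.

*Stage 2: simulation.* Initially only $a,b$ are awake. Give $2m$ slots type $a$ and $2m$ slots type $b$. All slots start *free*, and a free slot is owned by its type. For $t=1,\dots,T$, get $p_t$ from the rule and do the following.

4. Let $w_i$ be the $p_t$-mass of the slots owned by $i$, and set $Z=M(w)$.
5. Test $Z$. For each $s<t$ such that $Z_s$ and $Z$ order $a,b$ oppositely, find an $(a,b)$-tie between them and test it.
6. Each sleeping objective that now has a witness wakes, stores the witness, and takes over the free slot of least $p_t$-mass of each type.
7. If more than $\epsilon m$ objectives just woke, return to step 4. Otherwise set $Z_t=Z$, and let $o_t(j)$ be the current owner of slot $j$.
8. Probe $Z_t$ for every awake objective. If no table is admissible, **output** $Y$. Otherwise take an admissible $G$, and put $z_h=G_{ha}(Z_t)/G_{ba}(Y)$ for each awake $h$.
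9. Set $\nu_t=\max\{1,\max z-\min z\}$. Give the rule the vector $v_t(j)=(z_{o_t(j)}-\min z)/\nu_t$.

**Output:** the mixture $\mathcal P$ that gives $Z_t$ probability proportional to $\lambda_t/\nu_t$.

---

**Theorem 1.** *Given an $\alpha$-approximate Bayesian oracle, a $\delta$-ranking oracle, and a $(T,\eta,\beta)$-rule on $4m$ coordinates, Algorithm 1 outputs a distribution $\mathcal P$ with*
$$\max_{i\in[m]}\mathbb E_{x\sim\mathcal P}[L_i(x)]\le\alpha(1+\eta)\tau+\beta+11\epsilon.$$
*It observes no loss value. It makes at most $T+3K$ Bayesian calls and $O((T+K)(T+m)\log(1/\delta))$ ranking queries. Apart from the oracles and the rule, it is deterministic and runs in time $\mathrm{poly}(m,T,\log(1/\epsilon))$.*

The proof uses three lemmas. The first shows that stopping early is safe.

**Lemma 2.** *Stage 1 makes between $2$ and $K$ calls. If $\operatorname{gap}(L)<\gamma$, then $\max_iL_i(Y)\le\theta+3\epsilon$.*

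*Proof.* Let $K'$ be the number of calls. Each call removes at least one member of $A$, and at least an $\epsilon$ fraction, so $K'\le K$. Since $\lceil\epsilon m\rceil<m$, we have $K'\ge2$.

When $c$ is removed, at least a $1-\epsilon$ fraction of $A$ is ranked at or ahead of it. By (1), $(1-\epsilon)(L_c(Y)-\delta)\le\theta$, so $L_c(Y)\le\theta+\epsilon+\delta$.

Put $x_j=L_{aj}(X)$ and $y_j=L_{bj}(Y)$. Both are at least $-\delta$. Let $i$ attain $\operatorname{gap}(L)=x_i+y_i$. The choice of $c$ gives
$$(K'-1)x_c+y_c\le(K'-1)x_i+y_i+K'\delta.$$
Using $x_c,y_i\ge-\delta$, we get $y_c\le(K'-1)(\operatorname{gap}(L)+3\delta)\le2(K-1)\gamma$. Hence $\max_jL_j(Y)\le L_c(Y)+y_c+\delta\le\theta+3\epsilon$. ∎

The second shows that the landmarks bound every sleeping objective, whatever weights the rule eventually chooses.

**Lemma 3.** *If $h$ is asleep after round $t$, then every mixture $S$ of $Z_1,\dots,Z_t$ satisfies $L_h(S)\le\max\{L_a(S),L_b(S)\}+3\epsilon$.*

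*Proof.* While the remaining weights of $S$ are positive on two solutions that order $a,b$ oppositely, subtract the largest possible multiple of their tie. Each subtraction removes a solution from the support. This writes $S$ as a convex combination of tested ties and of tested solutions that all order $a,b$ the same way, say with $a$ ahead. Each component $W$ has $L_b(W)\le L_a(W)+3\delta$ and is not a witness for $h$. By (2), $L_h(W)\le L_a(W)+2\epsilon+4\delta$. Average over the components. ∎

The third shows that awake objectives are measured correctly in one common, unknown unit. Its proof is in Appendix A.

**Lemma 4 (Triangulation).** *Let $\rho=\max\{L_{ba}(Y),0\}$. In step 8, every awake $h$ satisfies $|L_{ha}(Z_t)-\rho z_h|\le\epsilon$.*

*Proof of Theorem 1.* Each return from step 7 to step 4 wakes more than $\epsilon m$ objectives. So there are at most $\min\{m,1/\epsilon\}\le2K$ returns, and at most $T+3K$ calls. Each call leads to $O(T+m)$ bisections and tests, and to at most one linear program of polynomial size.

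If no table is admissible, then $\operatorname{gap}(L)<\gamma$ and Lemma 2 applies. Assume then that all $T$ rounds are completed. We may also assume $\beta\le1$. Write
$$\ell_t(j)=L_{o_t(j)}(Z_t),\qquad\Lambda=\sum_t\lambda_t/\nu_t,\qquad\mathcal P_t=\frac{\lambda_t}{\nu_t\Lambda}.$$

*The oracle guarantee passes to the slots.* Each type always has more than $m$ free slots. The two slots taken by a waking objective therefore have total $p_t$-mass at most $1/m$. After the call that returned $Z_t$, slots of total mass at most $\epsilon$ changed owner. By (1),
$$\langle p_t,\ell_t\rangle\le\theta+\epsilon.\tag{3}$$

*Every slot has small loss.* Let $c_t=L_a(Z_t)+\rho\min z$, with $z$ from round $t$. Lemma 4 and $0\le L_i\le1$ give
$$|\ell_t(j)-c_t-\rho\nu_tv_t(j)|\le\epsilon,\qquad c_t\ge-\epsilon,\qquad\rho\nu_t\le1+2\epsilon.$$
The last inequality implies $\rho/\Lambda\le1+2\epsilon$. The first, together with (3), gives $c_t+\rho\nu_t\langle p_t,v_t\rangle\le\theta+2\epsilon$. The guarantee of the rule now yields, for every slot $j$,
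$$\begin{aligned}
\sum_t\mathcal P_t\ell_t(j)&\le\epsilon+\sum_t\mathcal P_tc_t+\frac\rho\Lambda\sum_t\lambda_tv_t(j)\\
&\le\epsilon+\sum_t\mathcal P_t\big[c_t+(1+\eta)\rho\nu_t\langle p_t,v_t\rangle\big]+(1+2\epsilon)\beta\\
&\le\epsilon+(1+\eta)(\theta+2\epsilon)+\eta\epsilon+\beta+2\epsilon\\
&\le(1+\eta)\theta+\beta+8\epsilon.
\end{aligned}$$

*Every objective is bounded by a slot.* Each landmark owns some slot throughout. For any other objective $h$, let $t_h$ be the round in which it wakes, with $t_h=T+1$ if it never does. By Lemma 3, some $d\in\{a,b\}$ satisfies
$$\sum_{t<t_h}\mathcal P_tL_h(Z_t)\le\sum_{t<t_h}\mathcal P_tL_d(Z_t)+3\epsilon.$$
Let $j$ be the slot of type $d$ taken by $h$, or a permanently free slot of that type if $h$ never wakes. Then $o_t(j)=d$ for $t<t_h$, and $o_t(j)=h$ for $t\ge t_h$. So $L_h(\mathcal P)\le\sum_t\mathcal P_t\ell_t(j)+3\epsilon$, which proves the theorem. ∎

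**Corollary 5.** *With rankings in place of loss values, the following worst-case losses are attainable.*

1. *$\alpha\tau+\sqrt{2\log(m)/T}$ with at most $T$ calls, for all $T\ge C\log m$, where $C$ is an absolute constant.*
2. *$\alpha(1+\eta)\tau+O(\log(m)/(\eta T))$ with $O(T)$ calls, for all $\eta\in(0,1]$.*
3. *$\alpha\tau+\epsilon$ with $O(m\log(1/\epsilon))$ calls.*

*Proof.* Multiplicative weights with uniform $\lambda$ gives both a $(T,0,\sqrt{\log(n)/(2T)})$-rule and a $(T,\eta,\log(n)/(\eta T))$-rule [3, Chapter 2].

For part 1, run the first rule for $\lceil0.9T\rceil$ rounds with $\epsilon=0.01\sqrt{\log(m)/T}$. The extra calls fit within the budget when $C$ is large. The error bound follows from $\log(4m)\le3\log m$ and $\sqrt{1.5/0.9}+0.11<\sqrt2$.

For part 2, use the second rule with $\epsilon=\log(m)/(\eta T)$. The claim is trivial if this exceeds $1/2$.

For part 3, use the classical center-of-gravity rule. Let $\Delta_n$ be the simplex, and let $p_t$ be the centroid of $C_t=\{p\in\Delta_n:\langle p-p_s,v_s\rangle\ge0\text{ for all }s<t\}$. If some $v_t$ is constant, put all of $\lambda$ on that round. Otherwise each round multiplies the volume by at most $1-1/e$ [11]. If some $p$ had $\langle p-p_t,v_t\rangle\ge\epsilon$ for all $t$, then $C_{T+1}$ would contain $(1-\epsilon)p+\epsilon\Delta_n$, which has relative volume $\epsilon^{n-1}$. This is impossible for a suitable $T=O(n\log(1/\epsilon))$. The minimax theorem then supplies $\lambda$ with $\eta=0$ and $\beta=\epsilon$. Finally rescale $\epsilon$. ∎

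### 2.2 Robust Statistical Learning

Let $\mathcal X$ be a class of hypotheses, such as the networks of a fixed architecture. Suppose each $L_i$ is convex as a functional of the hypothesis, though not necessarily of its parameters. A ranking query orders the objectives for a randomized predictor.

**Corollary 6.** *The single ensemble hypothesis $h^*=\mathbb E_{h\sim\mathcal P}[h]$ satisfies the bounds of Theorem 1 and Corollary 5.*

*Proof.* Jensen's inequality gives $L_i(h^*)\le L_i(\mathcal P)$. ∎

### 2.3 Robust Submodular Maximization

Let $f_1,\dots,f_m$ be monotone submodular rewards in $[0,1]$, with max-min value $\tau_f$ under a cardinality constraint. As in [4], the greedy algorithm is a $(1-1/e)$-approximate Bayesian oracle. Thus (1) holds for $L_i=1-f_i$ with $\theta=1-(1-1/e)\tau_f$. From rankings and the outputs of $O(\min\{\log(m)/\epsilon^2,\ m\log(1/\epsilon)\})$ greedy runs, we obtain a distribution with $\min_i\mathbb E_{S\sim\mathcal P}f_i(S)\ge(1-1/e)\tau_f-\epsilon$.

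## A Proof of the Triangulation Lemma

Write $Z=Z_t$. Let $\mathcal R=\{X,Y,W,Z\}$, where $W$ is the witness of $h$ and is omitted if $h$ is a landmark. Set $\zeta=24\delta/\mu^2$.

**Step 1: one pair is determined up to scale.** Let $i,j\in\{a,b,h\}$. Suppose $G_{ij}(R^+)\ge\mu$ and $G_{ij}(R^-)\le-\mu$ for some $R^\pm\in\mathcal R$. We claim that $\kappa_{ij}=L_{ij}(R^-)/G_{ij}(R^-)$ satisfies
$$|L_{ij}-\kappa_{ij}G_{ij}|\le\zeta\quad\text{on }\operatorname{conv}\mathcal R.\tag{4}$$

Put $u(R)=(G_{ij}(R),L_{ij}(R))\in[-1,1]^2$. If $R,R'\in\mathcal R$ order $i,j$ oppositely, their tie $Q$ has $\|u(Q)\|_\infty\le3\delta$. Since $Q\in[R,R']$,
$$|\det(u(R),u(R'))|=|\det(u(R),u(Q))+\det(u(Q),u(R'))|\le12\delta.$$

Let $F=L_{ij}-\kappa_{ij}G_{ij}$, so that $F(R^-)=0$. If $R$ is ordered oppositely to $R^-$, the determinant bound gives $|F(R)|\le12\delta/\mu$. This includes $R^+$, because $\mu>\delta$. Every other $R\in\mathcal R$ is ordered oppositely to $R^+$, so $\mu|F(R)|\le12\delta+|F(R^+)|$. Linearity gives (4).

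Admissibility gives $G_{ab}(X)\ge\gamma$ and $G_{ab}(Y)\le-\gamma$. So (4) holds for the pair $a,b$ with $\kappa=L_{ba}(Y)/G_{ba}(Y)$, and $|\kappa|\le1/\gamma$. If $h$ is a landmark, this already proves (6) below.

**Step 2: a second pair.** Now let $h\notin\{a,b\}$. Admissibility gives $G_{ah}(X)\ge\gamma/2$ or $G_{bh}(Y)\ge\gamma/2$. The two cases are symmetric under exchanging $(a,X)$ with $(b,Y)$ while keeping $\kappa$, so assume the second.

Since $h$ is ahead of $b$ on $(1-\epsilon)W+\epsilon Y$, we have $G_{hb}(W)\ge\epsilon\gamma/2-\delta\ge\mu$. Hence (4) holds for the pair $h,b$ with some scale $\kappa'$. It remains to show that $\kappa'$ is close to $\kappa$.

**Step 3: an informative tie.** Let $\phi=(G_{ab},G_{hb})$. We claim that the probe found an $(h,a)$-tie $Q$ with
$$\|\phi(Q)\|_\infty\ge\mu^2/3.\tag{5}$$

We use an elementary fact. Suppose $A,B\in[-1,1]^2$ satisfy $A_1\ge\mu$, $B_1\ge0$ and $|B_2|\ge\mu$. Then every point $sA+(1-s)B$ of their segment has sup norm at least $\mu^2/3$. Indeed, if $s\ge\mu/3$, the first coordinate is at least $\mu^2/3$. Otherwise the second has magnitude at least $(1-s)\mu-s\ge\mu/3$. The fact is invariant under reflecting or exchanging coordinates.

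We know that $G_{ab}(X)\ge\mu$, that $G_{hb}(W)\ge\mu$, and that both coordinates of $\phi(Y)$ are at most $-\mu$. Also $h$ is ahead of $a$ on $W$, and $a$ is ahead of $h$ on $X$.

- If $G_{hb}(X)\ge0$ or $G_{ab}(W)\ge0$, the fact applies to the image of $[W,X]$ under $\phi$. The probe found an $(h,a)$-tie on this segment.
- Otherwise the fact applies to both $[W,Y]$ and $[Y,X]$, with $A=\phi(Y)$. One of these segments has endpoints that order $h,a$ oppositely, and the probe found a tie there.

This proves (5).

**Step 4: the scales agree.** At $Q$, both $|L_{ha}|$ and $|G_{ha}|$ are at most $3\delta$. Since $G_{ha}=G_{hb}-G_{ab}$, (5) gives $|G_{hb}(Q)|\ge\mu^2/3-3\delta\ge\mu^2/4$. Applying (4) to both terms of $L_{ha}=L_{hb}-L_{ab}$ gives
$$|\kappa'-\kappa|\,|G_{hb}(Q)|\le2\zeta+3\delta+3\delta|\kappa|\le3\zeta.$$
So $|\kappa'-\kappa|\le12\zeta/\mu^2$. Applying (4) twice more, now at $Z$, gives
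$$|L_{ha}(Z)-\kappa G_{ha}(Z)|\le2\zeta+12\zeta/\mu^2\le312\delta/\mu^4.\tag{6}$$

Finally, $\kappa G_{ha}(Z)=L_{ba}(Y)z_h$, where $|L_{ba}(Y)-\rho|\le\delta$ and $|z_h|\le1/\gamma$. The total error is at most $313\delta/\mu^4\le\epsilon$. ∎

## B Robust Optimization with Partial Rankings

A *top-$k$ query* returns the first $k$ entries of a $\delta$-ranking. In this section $\delta$ is a free parameter. For $k=1$ we see only the identity of a best response. This is the feedback used by fictitious play, which can converge exponentially slowly [6].

**Theorem 7.** *There are randomized algorithms, each using polynomially many queries, with the following guarantees.*

1. *With top-$1$ queries and $T$ Bayesian calls, $\mathbb E\max_iL_i(\mathcal P)\le\alpha\tau+24\sqrt{m\log(T+1)/T}+\delta T$.*
2. *With top-$k$ queries and $O((m/k+1/\epsilon)\epsilon^{-3}\log^3(m/\epsilon))$ Bayesian calls, $\mathbb E\max_iL_i(\mathcal P)\le\alpha\tau+10\epsilon$, provided $\delta$ is a sufficiently small polynomial in $\epsilon/m$.*

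Below, $\xi$ has independent coordinates with density $\sin^2(\pi z/2)$ on $[0,2]$. This density has mean $1$, second moment at most $2$, and Fisher information $\pi^2$. By Cauchy–Schwarz, the joint density $f$ satisfies $\int|f(u+v)-f(u)|\,du\le\int|\langle\nabla f,v\rangle|\le\pi\|v\|_2$.

**Lemma 8.** *Fix $\ell_1,\dots,\ell_T\in[0,1]^s$, and let $A_t=[\ell_1,\dots,\ell_{t-1}]$. For each $t$, let $I_t$ be a random index coupled arbitrarily to $\xi$, and put $d_t=\mathbb E[\max_i(A_t\xi)_i-(A_t\xi)_{I_t}]$. Then*
$$\max_i\sum_t\ell_t(i)\le\sum_t\big(\mathbb E\ell_t(I_t)+d_t\big)+22\sqrt{sT\log(T+1)}.$$

*Proof.* Let $F_t(z)=\mathbb E\max_i(A_t\xi+z)_i$. Then $F_1(0)=0$, and by Jensen's inequality the left side is at most $F_{T+1}(0)$.

Fix $t$, drop it from the notation, and let $w$ be the law of $I$. For all $z$ we have $F(z)\ge F(0)-d+\langle w,z\rangle$. Put $e=(\mathrm{Id}+AA^\top)^{-1}\ell$, $h=A^\top e$ and $\sigma^2=\langle\ell,e\rangle$. Then $\ell=Ah+e$ and $\|h\|_2^2+\|e\|_2^2=\sigma^2$.

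Suppose $\sigma\le1$ and $x\ge0$. The function $\psi(u)=\max_i(Au+xAh)_i-\max_i(Au)_i$ is bounded in absolute value by $x\|Ah\|_\infty\le2x$. Therefore
$$F(xAh)-2F(0)+F(-xAh)=\mathbb E\psi(\xi)-\mathbb E\psi(\xi-xh)\le2\pi x^2\sigma.$$
Combining these facts gives
$$F(x\ell)-F(0)\le x\langle w,\ell\rangle+d+2x\sigma+2\pi x^2\sigma.$$
Averaging over $x=\xi_t$, we get
$$F_{t+1}(0)-F_t(0)\le\mathbb E\ell_t(I_t)+d_t+15\min\{1,\sigma_t\}.$$
This also holds when $\sigma_t>1$, since the left side is at most $1$. Finally,
$$\sum_t\min\{1,\sigma_t^2\}\le2\sum_t\log(1+\sigma_t^2)=2\log\det(\mathrm{Id}+A_{T+1}A_{T+1}^\top)\le2s\log(T+1).$$
Sum over $t$ and apply Cauchy–Schwarz. ∎

*Proof of Theorem 7.* Fix a law for a random nonempty set $S\subseteq[m]$ that misses any given set of $k$ objectives with probability at most $\omega$. In each round $t\le T$, repeat the following $N$ times:

- Draw $\xi$ and query the mixture of previous answers with weights proportional to $\xi$.
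- Draw $S$ and record its first listed member. If none is listed, or if $t=1$, record any member of $S$.

Call $M$ on the empirical distribution $w_t$ of the records. Let $P$ be uniform over the $T$ answers.

Conditionally on its past, each repetition defines a joint law of $S$, $\xi$ and the record, under which $S$ and $\xi$ are independent. Average these $N$ laws, and let $\bar w_t$ be the resulting law of the record. Orthogonality of martingale differences gives $\mathbb E\|w_t-\bar w_t\|_1\le\sqrt{m/N}$.

For each value of $S$, apply Lemma 8 to the realized loss vectors restricted to $S$, using the averaged laws as couplings. On average over $S$ we have $d_t\le T(\delta+\omega)$. Together with (1), this gives
$$\mathbb E_S\max_{i\in S}L_i(P)\le\theta+22\sqrt{\frac{\mathbb E|S|\log(T+1)}T}+T(\delta+\omega)+D,\tag{7}$$
where $D=\frac1T\sum_t\|w_t-\bar w_t\|_1$ has mean at most $\sqrt{m/N}$. Part 1 is the case $S=[m]$, $\omega=0$, $N=T$.

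For part 2, maintain weights on $[m]$, initially all $1$, and let $p$ be their normalization. Let $S$ contain each objective independently with probability $\min\{1,\log(T/\epsilon)/k\}$, together with $\lceil\epsilon^{-1}\log(1/\epsilon)\rceil$ draws from $p$. Then we may take $\omega=\epsilon/T$. Choose $T=O((m/k+1/\epsilon)\epsilon^{-2}\log^2(m/\epsilon))$ so that the square-root term in (7) is at most $\epsilon$. Take $\delta\le\epsilon/T$ and $N=\lceil m/\epsilon^4\rceil$. By Markov's inequality, with probability at least $1-\epsilon$ the right side of (7) is at most $\theta+4\epsilon$. Call such a run *good*.

In a good run, $S$ must miss $V=\{i:L_i(P)>\theta+5\epsilon\}$ with probability greater than $\epsilon$. Hence $|V|<k$ and $p(V)<\epsilon$. After each run, query $P$ and double the weights on the longest prefix of the list with $p$-mass at most $\epsilon$. In a good run this prefix contains every $i$ with $L_i(P)>\theta+6\epsilon$, because $i$ and everything ahead of it lie in $V$.

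Perform $R=\lceil\log(m)/\epsilon\rceil$ runs. The total weight ends at most $me^{\epsilon R}\le e^{2\epsilon R}$, so each weight is doubled at most $3\epsilon R$ times. The expected fraction of runs that are not good is at most $\epsilon$. The average of the $R$ mixtures therefore has expected worst-case loss at most $\theta+10\epsilon$. ∎

We do not claim that the dependence on $\epsilon$ in Theorem 7 is optimal.

## C Lower Bounds for Weaker Feedback

As in any black-box reduction, an algorithm here must output a mixture of returned solutions. The oracles may choose among valid answers based on the history.

**Theorem 9.** *Let $\alpha=2$ and $J=\lceil24\log m\rceil$. Consider a randomized algorithm that makes $T\le m/(16(k+J))$ Bayesian calls and any number of exact top-$k$ queries. On some instance, its worst-case loss is $\alpha\tau+1/2$ with probability $1-o(1)$ as $m\to\infty$.*

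*Proof.* Put each objective in a hidden set $A$ independently with probability $1/8$. There is a solution $x_S$ for each $S\subseteq[m]$, with $L_i(x_S)=1$ if $i\in A\setminus S$ and $L_i(x_S)=1/4$ otherwise. Thus $\tau=1/4$, and $x_S$ is a valid answer to $w$ whenever $w(A\setminus S)\le1/3$.

Start from $S_0=B_0=\emptyset$. Answer the $t$-th call $w_t$ with $x_{S_t}$, where
$$S_t=S_{t-1}\cup B_{t-1}\cup\{i:w_t(i)\ge1/J\}.$$
Let $B_t$ be the $k$ smallest elements of $A\setminus S_t$, and answer all top-$k$ queries with $B_t$ until the next call. These objectives have loss $1$ on every returned solution, so the lists are exact. They exist whenever $|A|\ge m/16$, since $|S_T|+k\le T(J+k)$. This event has probability $1-o(1)$.

Given the history before call $t$, each objective outside $S_t$ is either known to lie outside $A$, or lies in $A$ independently with probability $1/8$. Each has weight below $1/J$. Hoeffding's inequality gives
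$$\Pr[w_t(A\setminus S_t)>1/3]\le e^{-2(5/24)^2J}\le m^{-2}.$$
So with probability $1-o(1)$ all answers are valid. If one would be invalid, the oracles switch to arbitrary valid answers. When no switch occurs, every objective in $B_T$ has loss $1=\alpha\tau+1/2$ on the output. Averaging over $A$ gives a fixed instance. ∎

Ranking mixtures is also necessary. Take $m=2$, $\mathcal X=\{x,x'\}$ and a small $s>0$, and consider the two instances
$$L(x)=(\tfrac12+s,\tfrac12-s),\ L(x')=(0,1)\qquad\text{and}\qquad L(x)=(1,0),\ L(x')=(\tfrac12-s,\tfrac12+s).$$
They have the same exact Bayesian oracle, the same rankings of pure solutions, and the same optimum $\tau=1/2+s$. Yet every mixture has worst-case loss at least $3/4-s/2$ in one of them.
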